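# Trained Attention under Distance-Proportional Noise: Sharp Risk Bounds and the Limits of Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

In the distance-proportional noise (DPN) model of retrieval, the offset variance and the label-noise variance of the example at rank $i$ both grow like $i^q$. Lad and Hao showed that, in fixed dimension $d$, least squares on $n$ such examples has excess risk $\Theta(d/n)$, whereas an untrained linear attention layer has risk $\Theta(n^{2q})$. They asked whether a trained layer can remove this gap by reweighting its context. We determine the optimal risk of linear and softmax attention, with and without rank weights, up to constants independent of both $n$ and $d$. In fixed dimension, linear attention with nonnegative rank weights has optimal rate $n^{-\min(2q,1)}$, the same as without them. One softmax head has optimal rate $n^{-\max(1-q,\,2/3)}$, which the best reweighting improves only to $n^{-\max(1-q,\,4/5)}$. Signed weights give linear attention the rate $1/n$ in fixed dimension, but remain suboptimal when $n^q\ll d\ll n^{1-q}$. Two softmax heads attain the Bayes rate in every dimension. Finally, in fixed dimension, two weighted linear layers attain the Bayes constant, which is strictly below that of least squares.

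## 1 Introduction

A retriever returns examples in order of relevance, so a longer context contains examples that are farther from the query and less reliable. The DPN model of Guo et al. (2025) describes this effect in linear regression. Lad and Hao (2026, Theorems 4 and 5) used it to separate two estimators. For fixed $d$ and $n\to\infty$, ordinary least squares (OLS) has variance
$$
(1+o(1))\,\frac{(q+1)^2}{2q+1}\,\frac{\sigma^2d}{n},\tag{1}
$$
while one fixed, uniformly averaged linear attention layer has risk $\Theta(n^{2q})$. They attribute the gap to the lack of reweighting, and leave open whether a trained layer can close it.

We answer this question for optimally trained layers, meaning that we take the infimum of the population risk over all parameters. Our lower bounds cover every key–query matrix, value vector and choice of rank weights. The rates are nonasymptotic, so they include fixed dimension, proportional dimension and $d>n$.

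**Contributions.**

(i) We find the optimal risk of one linear attention layer with any number of heads (Theorem 2). With nonnegative rank weights, it reaches the Bayes rate exactly when $q\ge1/2$ or $d\gtrsim n^{1-q}$. Signed weights add only the range $d\lesssim n^q$.

(ii) We find the optimal risk of one softmax head (Theorem 4), which is our main technical result. Even with the best rank weights, it reaches the Bayes rate only when $d\gtrsim n^{\min(q,1/2)}$. In fixed dimension it is polynomially worse than OLS for every $q>0$.

(iii) We identify architectures that close the gap. One layer with two softmax heads attains the Bayes rate for all $n,d,q$ (Theorem 5). Two weighted linear layers remove the factor $(q+1)^2/(2q+1)>1$ from (1), and no predictor does better (Theorems 1 and 3).

## 2 Related work

The closest results are those of Guo et al. (2025) and Lad and Hao (2026). The former compute the loss of unweighted linear attention with retrieved examples, and bound it under DPN at weights pretrained without retrieval. The latter prove the separation above and simulate two reweighted estimators. Li, Rawat and Oymak (2024) optimize linear attention in a different retrieval model. For i.i.d. examples, a linear attention layer implements a gradient step (von Oswald et al., 2023), and the optimal layer has this form (Ahn et al., 2023; Mahankali et al., 2024). Li et al. (2025) show that gating supplies sample weights, which motivates our weighted linear class.

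For softmax attention on i.i.d. Gaussian examples, Chen et al. (2024) study the training and optimality of a head. The temperature $d^{-1/2}$ and the use of a Gaussian maximum to bound the scale of the scores appear in their work. Cui et al. (2024) and He et al. (2025) show that two heads improve on one. In particular, He et al. identify a difference of heads with a centered gradient step, and our two-head construction applies their idea to DPN. Softmax attention becomes linear on infinitely long Gaussian prompts (Boursier and Boyer, 2025), while on Gaussian mixtures a second head can be needed to represent the Bayes denoiser (Gabet et al., 2026). Our lower bounds concern finite, query-dependent contexts whose mixture weights the model may choose. The exponent $4/5$ is analogous to the classical rate for nonnegative kernels (Rosenblatt, 1956). Our two-layer construction combines generalized least squares (Aitken, 1935) with a one-step correction (Le Cam, 1956).

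## 3 Problem setup

**DPN data model.** Fix $q,\gamma,\sigma,B>0$, and let $n\ge2$ and $d\ge1$. The query is $x\sim\mathcal N(0,I_d)$ and the task is $\theta\sim\mathcal N(0,B^2I_d/d)$. The example at rank $i\in[n]$ is
$$
x_i=x+\sqrt{s_i}\,z_i,\qquad y_i=x_i^\top\theta+\sigma\sqrt{s_i}\,\varepsilon_i,\qquad s_i=\gamma i^q,
$$
where $z_i\sim\mathcal N(0,I_d)$ and $\varepsilon_i\sim\mathcal N(0,1)$. The variables $x,\theta,z_i,\varepsilon_i$ are independent. This is the model of Lad and Hao under exact retrieval, with a task distribution on which to train. As in their analysis, attention sees only the query and the retrieved examples. General predictors may also use $m\le n$ target examples with independent $\mathcal N(0,I_d)$ covariates and $\mathcal N(0,\sigma^2)$ noise.

**Attention estimators.** Let $e_i=(x_i,y_i)\in\mathbb R^{d+1}$. A head has an arbitrary key–query matrix $K\in\mathbb R^{(d+1)\times d}$, a value vector $v\in\mathbb R^{d+1}$ and deterministic rank weights $w\in\mathbb R^n$. Its output is
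$$
\text{linear: }\ \sum_iw_i\,(e_i^\top Kx)(v^\top e_i),
\qquad
\text{softmax: }\ \frac{\sum_iw_i\exp(e_i^\top Kx)\,v^\top e_i}{\sum_iw_i\exp(e_i^\top Kx)}.
$$
A layer sums its heads. For linear layers we consider three classes of weights:

- *Uniform:* $w_i=1$.
- *Nonnegative:* any $w\ge0$, shared by the heads.
- *Signed:* any real weights, separately for each head.

For a softmax head, any nonzero $w\ge0$ is allowed. This includes all positional biases and masks. All parameters may depend on $n,d,q,\gamma,\sigma,B$.

**Risk functional.** The excess risk is $\mathcal E(\hat y)=\mathbb E(\hat y-x^\top\theta)^2$, and the prediction risk is $\sigma^2+\mathcal E$. Constants in $\lesssim,\gtrsim,\asymp$ depend only on $q,\gamma,\sigma,B$. Put
$$
H=\sum_{i=1}^n\frac1{s_i},\qquad R_*=\frac1{H+n/d}\asymp\min\Big\{\frac1H,\frac dn\Big\}.
$$
The order of $H$ is $n^{1-q}$, $\log n$ or $1$ for $q<1$, $q=1$ or $q>1$, respectively.

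**Assumption 1 (Uniform weights only).** In statements about uniform weights, either $q\ne1$ or $d\le n/\log n$.

This avoids a logarithmic boundary effect, and gives $R_*\asymp\min\{1,n^{q-1},d/n\}$. The results with trainable rank weights need no such condition.

## 4 Theoretical analysis: under linear attention

We first establish the benchmark, then optimize one linear layer, and then add a second layer.

### 4.1 The Bayes risk

**Theorem 1 (Bayes Risk under DPN).** *The infimum of $\mathcal E$ over all predictors is $\asymp R_*$. For fixed $d,m$ and $n\to\infty$, it is $(1+o(1))\sigma^2d/n$.*

The two branches of $R_*$ correspond to two uses of the context. One can estimate $\theta$ at cost $d/n$, or treat each label as a noisy answer to the query and average at cost $1/H$.

### 4.2 Risk of one trained layer

**Proposition 1 (Exact Risk).** *Every linear layer has risk at least that of a layer in the same class of the form $\hat y_a=\sum_ia_i(x^\top x_i)y_i$. For shared weights $w$, the vector $a$ is a multiple of $w$. Moreover,*
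$$
\mathcal E(\hat y_a)=B^2\Big(\sum_ia_ig_i-1\Big)^2+2(d+2)B^2\Big(\sum_ia_i\Big)^2+\sum_ia_i^2\psi_i,\tag{2}
$$
*where $g_i=d+2+s_i$ and*
$$
\psi_i=(d+2)\big[(d+3)B^2+d\sigma^2\big]s_i+\big[(d+1)B^2+d\sigma^2\big]s_i^2\asymp d\,s_ig_i .
$$

Taking $a_i=1/n$ recovers the $\Theta(n^{2q})$ divergence. The inverse-variance estimator simulated by Lad and Hao has $a_i=1/(Hs_i)$. Its first term in (2) is $B^2(d+1+n/H)^2$, so it also eventually diverges for every $q>0$. Rescaling $a$ removes the first term. The second term, caused by fluctuations of $\|x\|^2$, is the lasting obstruction.

**Theorem 2 (Optimal Risk of Linear Attention).** *For one linear layer with any number of heads,*
$$
\inf\mathcal E\asymp
\begin{cases}
R_*+\dfrac{d}{(d+n^q)^2}&\text{with uniform or with nonnegative weights},\\[2ex]
R_*+\min\Big\{\dfrac1d,\dfrac{d^2}{n^{1+q}}\Big\}&\text{with signed weights}.
\end{cases}
$$

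**Proof sketch.** Small risk forces $\sum_ia_ig_i\approx1$. Weights of one sign must then have $\sum_ia_i\gtrsim1/g_n$. Signed weights can sum to zero, but this cancels the signal in $(d+2)\sum_ia_i$ and raises the variance when $d\gg n^q$.

### 4.3 Strict improvement over OLS

A linear layer with weights $a$ can be stacked by updating the label entry of every token:
$$
y_j\leftarrow y_j-\sum_{i=1}^na_i(x_j^\top x_i)y_i.
$$
The query's label entry starts at zero, and we predict its final value with the sign reversed.

**Theorem 3 (Two Layers Attain the Bayes Constant).** *Fix $d$ and let $n\to\infty$. Two linear layers, each with its own signed weights, can output $x^\top\hat\theta$ such that both $\mathcal E$ and $\mathbb E\|\hat\theta-\theta\|^2$ equal $(1+o(1))\sigma^2d/n$. Every single linear layer has*
$$
\mathcal E\ge(1-o(1))\,\frac{\sigma^2d+(d+1)B^2}{n}.
$$

The quantity $\mathbb E\|\hat\theta-\theta\|^2$ is the one measured in (1). The improvement over OLS therefore holds at a fresh test point, as in the original comparison.

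## 5 Theoretical analysis: under softmax attention

Softmax normalization cancels the common term $\|x\|^2$ in the scores $x^\top x_i$. It introduces another bias, because longer queries move attention toward more distant examples.

### 5.1 Risk of one trained head

**Theorem 4 (Optimal Risk of One Softmax Head).** *For one softmax head,*
$$
\inf\mathcal E\asymp
\begin{cases}
R_*+\min\big\{H^{-1},\,d^{1/3}n^{-2/3}\big\}&\text{with uniform weights},\\[1ex]
R_*+\min\big\{H^{-1},\,d^{3/5}n^{-4/5}\big\}&\text{with arbitrary weights }w\ge0.
\end{cases}
$$

**Proof sketch.** Attend to the last fraction $f$ of the ranks, using scores of variance about $\eta\lesssim1$. This gives risk $O(\eta^2f^4/d+d/(\eta fn))$. Optimizing $\eta$ with $f=1$ gives the exponent $2/3$, and optimizing both gives $4/5$.

For the lower bound, a head with a large value vector pays $1/H$. Otherwise, the attention-weighted mean of the $s_i$ must be almost independent of $\|x\|$. The derivative of this mean controls the attention-weighted variance of the $s_i$. Either the scores are small or attention is confined to few ranks, and both alternatives increase the noise.

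When $q>1/5$ and $d$ is fixed, the rate-optimal head in this proof keeps only about $n^{4/5}$ examples. They are the ones with the *largest* label noise.

### 5.2 Risk of two trained heads

**Theorem 5 (Two Heads Attain the Bayes Rate).** *For one layer with at least two softmax heads, with uniform or with arbitrary nonnegative weights, $\inf\mathcal E\asymp R_*$.*

**Proof sketch.** Subtracting a uniform head from a nearly uniform head gives the empirical covariance of $x^\top x_i$ and $y_i$. After scaling, its risk is $O(d/n)$. Averaging the labels supplies the other branch of $R_*$.

### 5.3 Architectural separation after training

The table collects the consequences of Theorems 2, 4 and 5.

| One trained layer | Rate for fixed $d$ | Attains the order $R_*$ exactly when |
|---|---|---|
| Linear, uniform or nonnegative weights | $n^{-\min(2q,1)}$ | $q\ge1/2$ or $d\gtrsim n^{1-q}$ |
| Linear, signed weights | $n^{-1}$ | $q\ge1/2$, $d\gtrsim n^{1-q}$ or $d\lesssim n^q$ |
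| One softmax head, uniform weights | $n^{-\max(1-q,2/3)}$ | $d\gtrsim n^{\min(q,1/2)}$ |
| One softmax head, arbitrary weights | $n^{-\max(1-q,4/5)}$ | $d\gtrsim n^{\min(q,1/2)}$ |
| Two softmax heads | $n^{-1}$ | always |

## 6 Conclusion

Optimal training removes the divergence of attention under DPN, but it need not recover the least-squares rate. For fixed $d$ and $q<1/2$, no nonnegative reweighting suffices for a linear layer or for one softmax head. Cancellation does suffice, either between ranks or between heads. Two softmax heads with rank weights remain rate-optimal in every dimension.

## 7 Limitations

Our results concern optimal population risk. Since (2) is a strictly convex quadratic, gradient flow on $a$ reaches the signed linear optimum, but we do not analyze softmax training dynamics. Rank weights are deterministic, the query does not attend to itself, and there are no feed-forward blocks. We assume Gaussian data and exact retrieval, and do not revisit the homoscedastic task-selection results of Lad and Hao. We report no experiments.

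## Appendix A. Technical preliminaries

Throughout, $t=x^\top\theta$ and $\rho=\|x\|^2$. We write $x=r\omega$, where $r=\|x\|$ is independent of the uniform direction $\omega$. We use the following standard facts; see Boucheron et al. (2013) for the inequalities in (A1) and (A2).

**(A1) Gaussian integration by parts and Poincaré inequality.** Let $\xi$ be standard Gaussian, and let $F$ be smooth, with $F$ and $\nabla F$ of polynomial growth. Then $\mathbb E[\xi_iF]=\mathbb E\,\partial_iF$ and $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$.

**(A2) Moments of sums.** Independent centered variables satisfy $\|\sum_iY_i\|_{L^p}\le C_p(\sum_i\|Y_i\|_{L^p}^2)^{1/2}$ for $p\ge2$.

**(A3) Gaussian products.** If $(X,Y)$ is centered Gaussian, then $\operatorname{Var}(XY)=\mathbb EX^2\,\mathbb EY^2+(\mathbb EXY)^2$.

**(A4) Gaussian maxima.** For standard Gaussians, $\mathbb E\max_{i\le n}\xi_i^2\le4\log(\sqrt2\,n)$. This follows from Jensen's inequality and $\mathbb Ee^{\xi_i^2/4}=\sqrt2$.

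**(A5) The query radius.** On $J=[\sqrt d,\sqrt d+1]$, the density of $r$ is at least an absolute positive constant. Indeed, its value at $\sqrt d$ tends to $\pi^{-1/2}$ by Stirling's formula, and its logarithmic derivative $(d-1)/r-r$ is at least $-4$ on $J$.

## Appendix B. Proofs for Section 4 (linear attention)

### B.1 Proof of Theorem 1

Let $X'$ be the target design. The posterior precision of $\theta$ is
$$
P=\frac d{B^2}I+\frac1{\sigma^2}\Big(X'^\top X'+\sum_i\frac{x_ix_i^\top}{s_i}\Big),
$$
and the Bayes risk is $\mathbb E\,x^\top P^{-1}x$. We have
$$
\mathbb E[P\mid x]=\Big(\frac d{B^2}+\frac{m+n}{\sigma^2}\Big)I+\frac H{\sigma^2}xx^\top.
$$
The map $P\mapsto x^\top P^{-1}x$ is convex, so every predictor satisfies
$$
\mathcal E\ge\mathbb E\,\frac{\sigma^2\rho}{\sigma^2d/B^2+m+n+H\rho}.
$$
Since $\mathbb P(\rho\ge d)\gtrsim1$, $m\le n$ and $H\ge1/\gamma$, this is $\gtrsim R_*$. For fixed $d,m$, we have $H=o(n)$, and Fatou's lemma gives $\liminf n\mathcal E\ge\sigma^2d$.

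The matching upper bounds are the constructions in C.4 and B.4, which do not use this theorem. ∎

### B.2 Proof of Proposition 1

**Step 1: Symmetrization.** For orthogonal $O$, the transformation
$$
(x,x_i,\theta,y_i)\mapsto(Ox,Ox_i,\pm O\theta,\pm y_i)
$$
preserves the model and sends $t$ to $\pm t$. Applying a predictor to the transformed data and multiplying by the same sign therefore preserves its risk. By convexity, averaging over the sign and a uniformly random $O$ cannot increase the risk.

The sign average keeps the part of $(e_i^\top Kx)(v^\top e_i)$ that is odd in $y_i$. This part is $y_ix_i^\top Mx$ for a matrix $M$ depending only on $K$ and $v$. The average over $O$ replaces $M$ by $(\operatorname{Tr}M/d)I$. Summing over heads gives $\hat y_a$, which one head realizes.

**Step 2: Bias.** Expand
$$
(x^\top x_i)y_i=\rho t+\sqrt{s_i}\,\big[z_i^\top(\rho\theta+tx)+\rho\sigma\varepsilon_i\big]+s_i(x^\top z_i)(z_i^\top\theta+\sigma\varepsilon_i).
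$$
Its mean given $(x,\theta)$ is $t(\rho+s_i)$. Also $\mathbb E[t^2\mid\rho]=B^2\rho/d$. Weighting the $\chi^2_d$ law by $\rho/d$ gives the $\chi^2_{d+2}$ law, with mean $d+2$ and variance $2(d+2)$. This yields the first two terms of (2).

**Step 3: Variance.** Given $(x,\theta)$, different ranks are independent, and the linear and quadratic terms above are uncorrelated. By (A3), the conditional variance at rank $i$ is
$$
s_i\big[\rho^2(\|\theta\|^2+\sigma^2)+3\rho t^2\big]+s_i^2\big[\rho(\|\theta\|^2+\sigma^2)+t^2\big].
$$
Using $\mathbb E\rho^2=d(d+2)$ and $\mathbb E\rho t^2=(d+2)B^2$, its expectation is $\psi_i$. ∎

### B.3 Proof of Theorem 2

**Step 1: Lower bounds.** Theorem 1 supplies $R_*$, and Proposition 1 reduces the rest to $\hat y_a$. If $\sum_ia_ig_i<1/2$, then $\mathcal E\ge B^2/4$. This suffices because the claimed rates are bounded. Assume that $\sum_ia_ig_i\ge1/2$.

If the $a_i$ have one sign, then $\sum_ia_i\ge1/(2g_n)$, and (2) gives $\mathcal E\gtrsim d/(d+n^q)^2$.

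For signed weights, use (2), Cauchy–Schwarz and $\psi_i\gtrsim d^2s_i$:
$$
\frac12\le(d+2)\Big|\sum_ia_i\Big|+\Big|\sum_ia_is_i\Big|
\lesssim\sqrt{d\,\mathcal E}+\sqrt{\mathcal E\,n^{1+q}/d^2}.
$$
Hence $\mathcal E\gtrsim\min\{1/d,\,d^2/n^{1+q}\}$.

**Step 2: Three constructions.** For $a=b/\sum_ib_ig_i$, equation (2) gives
$$
\mathcal E\lesssim d\,\frac{(\sum_ib_i)^2+\sum_ib_i^2s_ig_i}{(\sum_ib_ig_i)^2}.
$$

(a) Take $b_i=1$. Then $\mathcal E\lesssim d/(d+n^q)^2+\min\{n^{q-1},d/n\}$. The better of this and the zero predictor has risk $\lesssim d/(d+n^q)^2+R_*$ under Assumption 1.

(b) Take $b_i=1/s_i$. Then $\mathcal E\lesssim R_*\big(1+H^2/(dH+n)\big)$. For $q\ge1/2$ we have $H^2\lesssim n$, so $\mathcal E\lesssim R_*$.

(c) Take $b_i=-1$ on the first $\lfloor n/2\rfloor$ ranks, $b_i=1$ on the last $\lfloor n/2\rfloor$, and $b_i=0$ otherwise. Then $\sum_ib_i=0$ and $\sum_ib_is_i\asymp n^{1+q}$. Thus $\mathcal E\lesssim d/n+d^2/n^{1+q}$.

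**Step 3: Combining the constructions.** Construction (a) settles uniform weights, and nonnegative weights for $q<1/2$. Construction (b) settles both weighted classes for $q\ge1/2$.

It remains to treat signed weights with $q<1/2$. If $d\le n^q$, then (c) gives $\mathcal E\lesssim d/n\asymp R_*$. If $d>n^q$, then (c) gives $\mathcal E\lesssim d^2/n^{1+q}$ and (a) gives $\mathcal E\lesssim R_*+1/d$. Take the better of the two. ∎

### B.4 Proof of Theorem 3

Constants in this proof may depend on $d$.

**Step 1: The first layer.** Use construction (c), so that $\sum_ia_i=0$, $\sum_ia_is_i=1$ and $|a_i|\lesssim n^{-1-q}$. The layer subtracts $x_j^\top\theta_1$ from each label entry, where $\theta_1=\sum_ia_ix_iy_i$. We have
$$
\mathbb E[\theta_1\mid x,\theta]=\sum_ia_i(xx^\top+s_iI)\theta=\theta.
$$
Each summand has $L^p$ norm $O(1/n)$. Applying (A2) conditionally on $(x,\theta)$ shows that $\theta_1-\theta=O(n^{-1/2})$ in every $L^p$, $p<\infty$.

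**Step 2: The second layer.** Use weights $1/(ns_i)$, and put
$$
M=\frac1n\sum_i\frac{x_ix_i^\top}{s_i}.
$$
Since $x_i/\sqrt{s_i}=z_i+x/\sqrt{s_i}$ and $s_i\to\infty$, we have $M\to I$ in every $L^p$. The output is $x^\top\hat\theta$, where
$$
\hat\theta-\theta=(I-M)(\theta_1-\theta)+\frac\sigma n\sum_i\frac{x_i\varepsilon_i}{\sqrt{s_i}}.
$$
By Hölder's inequality, the first term is $o(n^{-1/2})$ in $L^4$. Given the covariates, the second is centered with covariance $\sigma^2M/n$. Both $\mathbb E\operatorname{Tr}M$ and $\mathbb E\,x^\top Mx$ tend to $d$, which proves the two asymptotic formulas.

**Step 3: One layer.** Put $A=\sum_ia_ig_i$ and $\Gamma=\sum_ig_i^2/\psi_i$. Proposition 1 and Cauchy–Schwarz give
$$
\mathcal E\ge B^2(A-1)^2+A^2/\Gamma\ge(B^{-2}+\Gamma)^{-1}.
$$
Finally, $\Gamma/n\to1/[(d+1)B^2+d\sigma^2]$. ∎

## Appendix C. Proofs for Section 5 (softmax attention)

### C.1 Auxiliary lemmas

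In this subsection $s_i=\gamma' i^q$ for an arbitrary $\gamma'>0$, and **constants depend only on $q$**. For independent standard Gaussians $\xi_i$, nonzero weights $w\ge0$ and $\lambda\ge0$, define
$$
p_i=\frac{w_ie^{\lambda\sqrt{s_i}\xi_i}}{\sum_jw_je^{\lambda\sqrt{s_j}\xi_j}},\qquad
\pi_i=\mathbb Ep_i,\qquad\nu_i=\mathbb Ep_i^2,\qquad u_i=\lambda^2s_i,
$$
$$
G(\lambda)=\sum_is_i(\pi_i-\nu_i)\ge0,\qquad N(\lambda)=\sum_is_i\nu_i .
$$
Since $\partial_ip_i=\sqrt{u_i}\,p_i(1-p_i)$, integration by parts gives
$$
\mathbb E[p_i\xi_i]=\sqrt{u_i}\,(\pi_i-\nu_i),\qquad
\mathbb E\sum_ip_i\sqrt{s_i}\,\xi_i=\lambda G(\lambda).\tag{3}
$$

**Lemma 1 (Attention Mass at One Rank).**

(a) *For all weights, $\pi_i\le2\nu_i+2e^{-u_i/16}\sqrt{\nu_i}$.*

(b) *For uniform weights, $\pi_i\lesssim(1+u_i)/i$.*

*Proof.* (a) If $u_i\le1$, use $\pi_i\le\sqrt{\nu_i}$. Otherwise, use $\xi_i\le b+(\xi_i-b)_+$ and $\mathbb E(\xi_i-b)_+^2\le e^{-b^2/2}$ with $b=\sqrt{u_i}/2$. By (3) and Cauchy–Schwarz,
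$$
\sqrt{u_i}\,(\pi_i-\nu_i)\le\tfrac12\sqrt{u_i}\,\pi_i+e^{-u_i/16}\sqrt{\nu_i}.
$$
Rearranging proves the claim.

(b) Let $j\le i$ and $X_l=\sqrt{s_l}\,\xi_l$. Swapping $X_i$ and $X_j$ swaps $p_i$ and $p_j$. The density of the swapped vector relative to the original is
$$
\exp\big\{-\tfrac12(s_j^{-1}-s_i^{-1})(X_i^2-X_j^2)\big\}\ge\exp\big\{-\tfrac12(s_i/s_j-1)\xi_i^2\big\}.
$$
Two integrations by parts give
$$
\mathbb E[p_i\xi_i^2]=\pi_i+u_i\,\mathbb E[p_i(1-p_i)(1-2p_i)]\le(1+u_i)\pi_i.
$$
Jensen's inequality under the probability measure $p_i\,d\mathbb P/\pi_i$ now yields
$$
\pi_j\ge\pi_i\exp\{-\tfrac12(s_i/s_j-1)(1+u_i)\}.
$$
There are at least $i/(2+2u_i)$ integers $j$ in $[i-i/(2+2u_i),\,i]$. Each has $s_i/s_j-1\lesssim1/(1+u_i)$, and hence $\pi_j\gtrsim\pi_i$. The claim follows from $\sum_j\pi_j=1$. ∎

**Lemma 2 (Scalar Bias–Variance Bound).** *Let $d\le\sqrt n$ and $\ell>0$, and set*
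$$
Q=\int_J\Big[(G(r\ell)-1)^2+\frac{N(r\ell)}{\ell^2}\Big]dr.
$$
*Then $Q\gtrsim d^{3/5}n^{-4/5}$. For uniform weights, $Q\gtrsim d^{1/3}n^{-2/3}$.*

*Proof.* Note that $d^{3/5}n^{-4/5}\le d^{1/3}n^{-2/3}\le n^{-1/2}$. We may therefore assume $Q\le c_0n^{-1/2}$ for a small constant $c_0$. With $T=16\log n$, this makes $T^6Q$ as small as we wish.

Write $\lambda=r\ell$ and $\Lambda=d\ell^2$, so that $\Lambda\le\lambda^2\le4\Lambda$ on $J$. Call $r\in J$ *good* if the integrand is at most $4Q$. The other points have measure at most $1/4$. At a good point,
$$
|G-1|\le2\sqrt Q,\qquad N\le4Q\Lambda/d.\tag{4}
$$

**Step 1: The scale of the scores.** By (3), Cauchy–Schwarz and (A4),
$$
\lambda^2G^2\le\Big(\mathbb E\sum_ip_is_i\Big)\Big(\mathbb E\sum_ip_i\xi_i^2\Big)\le(G+N)T.
$$
At a good point, this gives $\Lambda/4\le3T/2+4QT\Lambda$. Since $4QT\le1/8$, we obtain $\Lambda\le12T$. Consequently $\int_JN\,dr\le12TQ$, and $N\le48TQ$ at good points.

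**Step 2: Truncation.** Define
$$
S=T/\Lambda,\qquad\phi_i=\min(s_i,S),\qquad\mu=\sum_i\pi_i\phi_i,\qquad D=\sum_{s_i>S}\pi_is_i.
$$
If $s_i>S$, then $u_i>T$, so
$$
s_ie^{-u_i/8}\le16e^{-u_i/16}/\lambda^2\le16/(n\lambda^2).
$$
Lemma 1(a) and Cauchy–Schwarz give $D\le2N+8\sqrt N/\lambda$. Also $G+N-D\le\mu\le G+N$. Since $\lambda\ge\ell$, every good point satisfies
$$
D\lesssim\sqrt Q,\qquad|\mu-1|\lesssim\sqrt Q.\tag{5}
$$

**Step 3: A nearly constant mean forces a small variance.** Let $\bar\phi=\sum_ip_i\phi_i$ and $V=\sum_i\pi_i(\phi_i-\mu)^2$. Write $\operatorname{Var}_p$ and $\operatorname{Cov}_p$ for moments over an index drawn from $p$. Then $V=\mathbb E\operatorname{Var}_p(\phi)+\operatorname{Var}\bar\phi$.

We have $\partial_i\bar\phi=\lambda\sqrt{s_i}\,p_i(\phi_i-\bar\phi)$. Differentiating in $\lambda$ and integrating by parts gives
$$
\begin{aligned}
\frac{d\mu}{d\lambda}
&=\mathbb E\sum_ip_i(\phi_i-\bar\phi)\sqrt{s_i}\,\xi_i\\
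&=\lambda\,\mathbb E\sum_is_ip_i(1-2p_i)(\phi_i-\bar\phi)
\ \ge\ \lambda\big(\mathbb E\operatorname{Var}_p(\phi)-2SN\big).
\end{aligned}
$$
Here $\operatorname{Cov}_p(s,\phi)\ge\operatorname{Var}_p(\phi)$, because $\phi_i$ and $s_i-\phi_i$ are both nondecreasing in $i$. The Poincaré inequality gives $\operatorname{Var}\bar\phi\le\lambda^2S^2N\le4TSN$. Hence $\lambda V\le d\mu/d\lambda+5T\lambda SN$.

Multiply by $\ell$ and use $\Lambda/\sqrt d\le\ell\lambda\le2\Lambda/\sqrt d$ to get
$$
\frac{\Lambda}{\sqrt d}\,V\le\frac{d\mu}{dr}+10T^2N.
$$
Integrate between a good point in the first third of $J$ and a good point in the last third. By (5) and Step 1, the integral of the right side is $\lesssim\sqrt Q+T^3Q\lesssim\sqrt Q$. The good points in the middle third have measure at least $1/12$. One of them therefore satisfies
$$
V\lesssim\frac{\sqrt{dQ}}{\Lambda},\qquad N\lesssim\frac{Q\Lambda}{d}.\tag{6}
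$$
Fix this point for the rest of the proof.

**Step 4: Localizing the attention.** By (4), (5) and the smallness of $Q$, we have $|\mu-1|\le0.1$, $N\le1/48$ and $\sum_{s_i\le S}\pi_is_i\ge0.9$. Set
$$
b=8(V+\sqrt V),\qquad W=\{i:s_i\le S,\ |s_i-\mu|\le b\}.
$$
Using $s_i\le\mu+|s_i-\mu|$, we find
$$
\sum_{s_i\le S,\ i\notin W}\pi_is_i\le V\Big(\frac\mu{b^2}+\frac1b\Big)\le0.15.
$$
If $V=0$, the sum on the left is zero. In either case $\sum_{i\in W}\pi_is_i\ge3/4$. Lemma 1(a) and Cauchy–Schwarz then imply
$$
N\sum_{i\in W}s_ie^{-\Lambda s_i/8}\ge\frac1{16}.\tag{7}
$$

**Step 5: A wide window.** Suppose that $b\ge0.4$. Then $V\gtrsim1$, and $s_i\le\mu+b\lesssim V$ on $W$. By (7) and (6),
$$
1\lesssim nNV\lesssim nQ^{3/2}d^{-1/2}.\tag{8}
$$
Thus $Q\gtrsim d^{1/3}n^{-2/3}$, which proves both claims in this case.

**Step 6: A narrow window.** Suppose that $b<0.4$. Then $s_i\in[1/2,3/2]$ on $W$, and (7) gives $N|W|\ge e^{\Lambda/16}/24$. In particular, $|W|\ge2$.

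Let $j=\min W$ and $j'=\max W$. Since $(j'/j)^q\le1+4b$,
$$
|W|\le2(j'-j)\lesssim jb\lesssim j\sqrt V.
$$
It follows that
$$
nN\sqrt V\gtrsim e^{\Lambda/16}.\tag{9}
$$
By (6), the left side is $\lesssim nQ^{5/4}d^{-3/4}\sqrt\Lambda$. Since $e^{\Lambda/16}\gtrsim\sqrt\Lambda$, we obtain $Q\gtrsim d^{3/5}n^{-4/5}$.

For uniform weights, Lemma 1(b) and $u_i\le6\Lambda$ on $W$ also give
$$
\frac12\le\sum_{i\in W}\pi_i\lesssim(1+\Lambda)\frac{|W|}j\lesssim(1+\Lambda)\sqrt V.
$$
Together with (9), this gives $nNV\gtrsim e^{\Lambda/16}/(1+\Lambda)\gtrsim1$. So (8) holds again. ∎

### C.2 Proof of Theorem 4: lower bounds

Theorem 1 gives $\mathcal E\gtrsim R_*$. This settles $d>\sqrt n$, where both $d^{1/3}n^{-2/3}$ and $d^{3/5}n^{-4/5}$ are at most $d/n$. Assume $d\le\sqrt n$. Since the claimed rates are bounded, we may also assume that $\mathcal E$ is below a small constant.

Write $e_i=(x,t)+\sqrt{s_i}\,\zeta_i$, where $\zeta_i=(z_i,z_i^\top\theta+\sigma\varepsilon_i)$. Given $(x,\theta)$, the $\zeta_i$ are i.i.d. centered Gaussians. For vectors $v=(v_x,v_y)$ and $k=(k_x,k_y)$, their covariance form is
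$$
\langle v,k\rangle_\theta=(v_x+v_y\theta)^\top(k_x+k_y\theta)+\sigma^2v_yk_y.
$$
Let $\|\cdot\|_\theta$ be the associated norm.

**Step 1: Large value vectors.** Given $(x,\theta)$, the Gaussian vector $\bar e=H^{-1}\sum_ie_i/s_i$ is uncorrelated with every $e_i-\bar e$, and so is independent of them. A common shift of the scores does not change the softmax. Thus $\hat y$ equals $v^\top\bar e$ plus a function of these differences. It follows that
$$
\mathcal E\ge\mathbb E\|v\|_\theta^2/H\gtrsim\|v\|^2/H.
$$
We may therefore assume $\|v\|\le\kappa:=\min\{1/2,\sigma/120\}$.

**Step 2: Risk along a ray.** For fixed $(\omega,\theta)$, define
$$
\ell=\|K\omega\|_\theta,\qquad c=\langle v,K\omega\rangle_\theta,\qquad
\alpha^2=\|v\|_\theta^2-c^2/\ell^2,\qquad
\tau=(1-v_y)\omega^\top\theta-v_x^\top\omega,
$$
reading $c/\ell$ as zero if $K\omega=0$. There are independent standard Gaussians $\xi_i,\xi_i'$ with
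$$
\zeta_i^\top K\omega=\ell\xi_i,\qquad v^\top\zeta_i=(c/\ell)\xi_i+\alpha\xi_i'.
$$
The attention probabilities are those of C.1 with $\lambda=r\ell$, and
$$
\hat y-t=-r\tau+\frac c\ell\sum_ip_i\sqrt{s_i}\,\xi_i+\alpha\sum_ip_i\sqrt{s_i}\,\xi_i'.
$$
By (3) and (A5), the conditional risk $L(\omega,\theta)=\mathbb E[(\hat y-t)^2\mid\omega,\theta]$ satisfies
$$
L(\omega,\theta)\gtrsim\int_J\big[d\,(cG(r\ell)-\tau)^2+\alpha^2N(r\ell)\big]dr.\tag{10}
$$

**Step 3: Two nearby tasks.** Choose $\omega$ and $\theta_\perp\perp\omega$ such that the mean of $L(\omega,\theta_\perp+h\omega)$ over $h\sim\mathcal N(0,B^2/d)$ is at most $\mathcal E$. We can then choose $h_1,h_2$ of the same sign, with $h_jv_x^\top\omega\le0$, such that
$$
\sqrt d\,|h_1|\in[\kappa,2\kappa],\qquad\sqrt d\,|h_2|\in[3\kappa,4\kappa],\qquad L(\omega,\theta_j)\lesssim\mathcal E,
$$
where $\theta_j=\theta_\perp+h_j\omega$. This is possible because each of the two intervals has probability bounded below. Use subscripts $1,2$ for the quantities of Step 2 at these tasks. With $\Delta=|h_1-h_2|\in[\kappa/\sqrt d,\,3\kappa/\sqrt d]$, we have
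$$
\frac{\kappa}{2\sqrt d}\le|\tau_1|\le4\kappa,\qquad|\tau_1-\tau_2|\ge\frac\Delta2.\tag{11}
$$
If $K\omega=0$, then (10) and (11) give $\mathcal E\gtrsim1$. So we may assume $\ell_1,\ell_2>0$.

For any $k$, changing $\theta_1$ to $\theta_2$ moves the vector $(k_x+k_y\theta,\sigma k_y)$ by $|k_y|\Delta$. This is at most $(\Delta/\sigma)\|k\|_{\theta_j}$ for either $j$. Therefore
$$
\Big|\frac{\ell_1}{\ell_2}-1\Big|\le\frac\Delta\sigma\le\frac1{40\sqrt d},\qquad
|c_1-c_2|\le\frac{3\Delta}\sigma\,\|v\|_{\theta_1}\ell_1.\tag{12}
$$

**Step 4: The noise coefficient cannot be small.** If $r$ lies in the middle third of $J$, then $r\ell_1/\ell_2\in J$ by (12). Apply (10) to both tasks, changing variables for the second. There is then a single $r$ for which $g=G(r\ell_1)$ satisfies
$$
|c_jg-\tau_j|\le C\sqrt{\mathcal E/d}\le\frac{\kappa}{8\sqrt d},\qquad j=1,2.
$$
By (11), $g|c_1-c_2|\ge\Delta/4$. By (12), it follows that $g\|v\|_{\theta_1}\ell_1\ge\sigma/12$.

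Put $a=c_1/\tau_1$. Then $|ag-1|\le1/4$, so
$$
0<a\le15\|v\|_{\theta_1}\ell_1/\sigma.
$$
Consequently,
$$
|c_1|/\ell_1=a|\tau_1|/\ell_1\le60\kappa\|v\|_{\theta_1}/\sigma\le\|v\|_{\theta_1}/2.
$$
Thus $\alpha_1^2\ge\frac34\|v\|_{\theta_1}^2\gtrsim a^2/\ell_1^2$.

**Step 5: Applying the scalar bound.** Since $d\tau_1^2\gtrsim1$, inequality (10) now gives
$$
\mathcal E\gtrsim\int_J\Big[(aG(r\ell_1)-1)^2+\frac{a^2N(r\ell_1)}{\ell_1^2}\Big]dr.
$$
Replace $s_i$ by $as_i$ and set $\ell=\ell_1/\sqrt a$. The probabilities $p_i$ do not change, while $G$ and $N$ are multiplied by $a$. The integral is therefore exactly the quantity $Q$ of Lemma 2 for the rescaled variances. The constants in that lemma do not depend on the scale, so both lower bounds follow. ∎

### C.3 Proof of Theorem 4: upper bounds

**Step 1: Averaging the labels.** Take $K=0$ and let $v$ read the label. Weights $w_i=1/s_i$ give risk $(B^2+\sigma^2)/H$. Uniform weights give risk $\lesssim n^{q-1}$, and $v=0$ gives risk $B^2$. Thus $O(1/H)$ is attainable with rank weights for all $q$, and with uniform weights for $q\ne1$.

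**Step 2: A head on the last ranks.** Let $f\in(0,1]$ and $\eta\in(0,\eta_0]$, where $\eta_0$ is a small absolute constant. Give weight one to the last $k=\lceil fn\rceil$ ranks, and zero to the rest. All sums in this proof run over these ranks. Set
$$
b_i=\frac{s_i}{s_n},\qquad M(u)=\frac{\sum_ib_ie^{ub_i/2}}{\sum_ie^{ub_i/2}}.
$$
The $b_i$ lie in $[(1-f)^q,1]$, and $2M'(u)$ is their variance under a probability distribution. Hence, for $u\ge0$,
$$
0\le M'(u)\lesssim f^2,\qquad\frac1{q+1}\le M(0)\le M(u)\le1.
$$
Use scores $\beta x^\top x_i$ with $\beta=\sqrt{\eta/(ds_n)}$, and values $v_yy_i$ with $v_y=1/(1+\beta s_nM(\eta))$. Then $v_y^2s_n\lesssim d/\eta$.

Put $X_i=\sqrt{b_i}\,\omega^\top z_i$ and $\lambda=\sqrt{\eta\rho/d}$, so that $p_i\propto e^{\lambda X_i}$. With independent standard Gaussians $\xi_i'$ and $\alpha^2=\|\theta\|^2-(\omega^\top\theta)^2+\sigma^2$, we have
$$
\hat y-t=v_y\sqrt{s_n}\,\Big[(\omega^\top\theta)\Big(\sum_ip_iX_i-\lambda M(\eta)\Big)+\alpha\sum_ip_i\sqrt{b_i}\,\xi_i'\Big].
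$$
The variables $\lambda$ and $X_i$ are independent of $(\omega,\theta)$, and $\mathbb E(\omega^\top\theta)^2=B^2/d$. Therefore
$$
\mathcal E\lesssim\frac1\eta\,\mathbb E\Big(\sum_ip_iX_i-\lambda M(\eta)\Big)^2+\frac d\eta\,\mathbb E\sum_ip_i^2.\tag{13}
$$

**Step 3: Controlling the normalization.** Condition on $\lambda$. Write $\sum_ip_iX_i-\lambda M(\lambda^2)=U/Z$, where
$$
Z=\frac1k\sum_ie^{\lambda X_i},\qquad U=\frac1k\sum_ie^{\lambda X_i}\big(X_i-\lambda M(\lambda^2)\big).
$$
The definition of $M$ gives $\mathbb EU=0$. Centering each summand and using (A2) gives $\mathbb EU^4\le Ce^{C\lambda^2}/k^2$ for an absolute constant $C$. Jensen's inequality gives $Z\ge\exp(\lambda k^{-1}\sum_iX_i)$, so $\mathbb EZ^{-4}\le e^{8\lambda^2}$. Apply Cauchy–Schwarz to $U/Z$ and to $p_i=e^{\lambda X_i}/(kZ)$. After enlarging $C$,
$$
\mathbb E(U/Z)^2+\mathbb E\sum_ip_i^2\le Ce^{C\lambda^2}/k.
$$

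Now average over $\lambda$. For small enough $\eta_0$, the expectation $\mathbb Ee^{C\lambda^2}=(1-2C\eta/d)^{-d/2}$ is bounded uniformly in $d$. Also,
$$
\mathbb E\big[\lambda^2(M(\lambda^2)-M(\eta))^2\big]
\lesssim f^4\eta^3\,\mathbb E\Big[\frac\rho d\Big(\frac\rho d-1\Big)^2\Big]\lesssim\frac{f^4\eta^3}d.
$$
Substitution into (13) yields
$$
\mathcal E\lesssim\frac{\eta^2f^4}d+\frac d{\eta fn}.
$$

**Step 4: Choosing the parameters.**

- If $d>\sqrt n$, take $f=1$ and $\eta=\eta_0$. The weights are uniform and $\mathcal E\lesssim d/n$.
- If $d\le\sqrt n$, take $f=1$ and $\eta=\eta_0(d^2/n)^{1/3}$. The weights are uniform and $\mathcal E\lesssim d^{1/3}n^{-2/3}$.
- If $d\le\sqrt n$ and rank weights are allowed, take $f=(d^2/n)^{1/5}$ and $\eta=\eta_0$. Then $\mathcal E\lesssim d^{3/5}n^{-4/5}$.

The better of this head and the one in Step 1 attains the stated rate. For uniform weights and $q=1$, Step 1 is unnecessary, since Assumption 1 gives $d/n+n^{-1/2}\lesssim1/H$. ∎

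### C.4 Proof of Theorem 5

The lower bound is Theorem 1. For the upper bound, put
$$
A_i=x^\top(x_i-x),\qquad Y_i=y_i-t,\qquad
\widehat C=\frac1n\sum_iA_iY_i-\bar A\,\bar Y,
$$
where bars denote averages over $[n]$.

**Step 1: Two heads approximate the covariance.** Let $F(\beta)$ be the output of the uniformly weighted head with scores $\beta x^\top x_i$ and values $y_i$. Then $F'(\beta)$ is the covariance of $A_i$ and $Y_i$ under the attention probabilities. Thus $F'(0)=\widehat C$, and
$$
|F'(\beta)|\le\max_i|A_i|\,\max_i|Y_i|\in L^2.
$$
By dominated convergence, the two-head output $(F(\beta)-F(0))/\beta$ converges to $\widehat C$ in $L^2$ as $\beta\to0$.

**Step 2: Risk of the covariance.** Given $(x,\theta)$, the pairs $(A_i,Y_i)$ are independent centered Gaussians with covariance
$$
s_i\begin{pmatrix}\rho&t\\t&\|\theta\|^2+\sigma^2\end{pmatrix}.
$$
The pair $(\bar A,\bar Y)$ has the same covariance with $\bar s/n$ in place of $s_i$. Hence $\mathbb E[\widehat C\mid x,\theta]=(1-1/n)\bar s\,t$, and (A3) gives
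$$
\operatorname{Var}(\widehat C\mid x,\theta)\le\frac2{n^2}\Big(\sum_is_i^2+\bar s^2\Big)\big[\rho(\|\theta\|^2+\sigma^2)+t^2\big].
$$
Since $\sum_is_i^2\lesssim n\bar s^2$, the predictor $\widehat C/((1-1/n)\bar s)$ has excess risk $\lesssim d/n$. By Step 1, two heads with uniform weights attain this order.

Together with Step 1 of C.3, this gives $\mathcal E\lesssim\min\{1/H,d/n\}\asymp R_*$ with rank weights. With uniform weights it gives $\mathcal E\lesssim\min\{1,n^{q-1},d/n\}$, which is $\asymp R_*$ under Assumption 1. ∎
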